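# HOW MUCH MEMORY DOES DYNAMIC INSTANCE HARDNESS NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic instance hardness (DIH) scores a sample by a running mean of its loss, with weight $\gamma$ on the newest value. DIH curriculum learning (DIHCL) trains the samples with the highest scores and refreshes only those scores. We ask which classifier this feedback loop learns, and how the answer depends on $\gamma$. We answer for greedy DIHCL with one sample per step, the logistic loss, linearly separable data and any constant learning rate. (1) For every $\gamma\in(0,1)$, DIHCL converges in direction to the maximum-margin classifier and revisits each non-support vector only about $\log t/\log\frac1{1-\gamma}$ times in $t$ steps. (2) Below an explicit threshold $\gamma\le\theta$, on generic data spanned by its support vectors, the margin gap is $O(1/(t\log t))$. Uniform SGD has gap of order $1/\log t$, and no curriculum, even one that knows the solution, improves on the order attained by DIHCL. (3) The threshold is tight up to a factor of 6. (4) Without memory ($\gamma=1$), DIHCL can misclassify a training sample infinitely often on three separable points.

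## 1 INTRODUCTION

We study the long-run behavior of a model that chooses its training samples by how hard they were in the past. Zhou, Wang & Bilmes (2020) give each sample $i$ a score $r_t(i)$, its dynamic instance hardness. If sample $i_t$ is trained at step $t$ and has loss $a_t$, then

$$r_{t+1}(i)=\begin{cases}(1-\gamma)\,r_t(i)+\gamma\,a_t&\text{if } i=i_t,\\ r_t(i)&\text{otherwise.}\end{cases}\tag{1}$$

Their greedy curriculum trains the highest scores. It needs no forward passes beyond those of training, because it never looks at a sample that it does not select.

The price is that scores go stale. Training one sample can raise the loss of another, and the curriculum does not notice until it returns to that sample. The analysis of Zhou et al. assumes this difficulty away: it takes the scores to be marginal gains of a function with diminishing returns, so that they only decrease. The resulting bound involves neither the learner nor the discount factor $\gamma$.

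We run the curriculum with an actual learner and ask: **what does it learn, and how much memory must the scores have for staleness to be harmless?** The answer depends on

$$\theta=\frac{\mu^2}{\mu^2+\chi},$$

where $\mu$ is the maximum margin and $\chi$ is the strongest negative interference between two samples. For generic data in $\mathbb R^d$ whose support vectors span the space, the picture is as follows.

| Selection rule | Margin gap after $t$ steps | Source |
|---|---|---|
| Uniform, small learning rate | $\Theta(1/\log t)$, unless all dual weights are equal | Nacson et al. (2019) |
| DIHCL, $\gamma<1$ | $O(1/\log t)$ | Theorem 1 |
| DIHCL, $\gamma<1$ and $\gamma\le\theta$ | $O(1/(t\log t))$ | Theorem 2 |
| Any curriculum | never $o(1/(t\log t))$, unless a sample is parallel to the solution | Theorem 3 |
| DIHCL, $\gamma$ just above $6\theta$ | can be $\Omega(1/\log t)$ infinitely often | Theorem 4(a) |
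| DIHCL, $\gamma=1$ | can exceed $\mu$ infinitely often | Theorem 4(b) |

So some memory is needed for correctness, and enough memory makes a curriculum with no extra inference asymptotically as fast as the best possible one.

### 1.1 RELATED WORK

Soudry et al. (2018) showed that gradient descent on separable data converges in direction to the maximum-margin vector $\hat w$. Wu, Braverman & Lee (2023) treat arbitrary constant step sizes. We borrow from this line the idea of tracking the residual between the iterate and a multiple of $\hat w$.

The closest result is that of Nacson, Srebro & Soudry (2019) on uniform SGD with a small constant step. For almost every dataset spanned by its support vectors, their Theorem 3 gives $w_t=\hat w\log(\eta t/n)+\tilde w+o(1)$, where $e^{-\langle\tilde w,x_i\rangle}$ is the dual variable of support vector $i$. The support vectors therefore keep different margins, which by Eq. (3) below forces the rate $1/\log t$. We remove this obstruction by changing only the order of the samples.

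Faster margin maximization is known when the update itself is changed. Normalized full gradients give $O(1/t)$ (Ji & Telgarsky, 2021), momentum gives $\tilde O(1/t^2)$ (Ji, Srebro & Telgarsky, 2021), and norm rescaling gives exponential rates under further conditions (Wang, Min & Wu, 2024). Kale et al. (2026) accelerate the decay of the loss through the step size. Our optimality claim concerns the ordinary constant-step update.

Training on hard samples goes back at least to MinOver (Krauth & Mézard, 1987), which reaches the maximum margin but consults all current margins at each step. Ordered SGD (Kawaguchi & Lu, 2020) also ranks freshly computed losses. Shalev-Shwartz & Wexler (2016) minimize the maximal loss with importance-weighted bandit feedback and output an ensemble. Stale losses (Loshchilov & Hutter, 2015) and spaced repetition (Amiri, Miller & Savova, 2017) have been studied empirically, and Toneva et al. (2019) liken often-forgotten samples to support vectors. We know of no earlier implicit-bias theorem for selection by stale scores.

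Our proofs use the perceptron argument of Novikoff (1962), the view of corrections as projections onto halfspaces (Agmon, 1954), and an asynchronous contraction in the style of Bertsekas & Tsitsiklis (1989).

## 2 DIH ON SEPARABLE DATA

Let $x_1,\dots,x_n\in\mathbb R^d$ be the samples, multiplied by their labels. Write $m(i)=\langle w,x_i\rangle$ for the margin of sample $i$, and $\ell(m)=\log(1+e^{-m})$ for the loss. A *curriculum* is any sequence $(i_t)$. It drives the update

$$w_{t+1}=w_t+\beta_tx_{i_t},\qquad\beta_t=-\eta\,\ell'(m_t(i_t)),\qquad\eta>0.\tag{2}$$

**Algorithm 1** (DIHCL-Greedy, one sample per step). Start from any $w_0$ and any positive scores $r_0$. For $t=0,1,\dots$:

1. Choose $i_t\in\arg\max_i r_t(i)$, breaking ties arbitrarily.
2. Compute $a_t=\ell(m_t(i_t))$.
3. Apply Eqs. (1) and (2).

The arbitrary initial state covers any warm start. Zhou et al. divide the loss by the learning rate, which here only rescales the scores. Let $N_t(i)$ be the number of visits to $i$ before step $t$.

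### 2.1 PROBLEM FORMULATION

We assume that the data are separable, and define

$$\hat w=\arg\min\{\|w\|:\langle w,x_i\rangle\ge1\ \forall i\},\qquad A=\|\hat w\|^2,\qquad\mu=A^{-1/2}.$$

The support vectors are $\mathcal S=\{i:\langle\hat w,x_i\rangle=1\}$. Let $U$ be their span and $P$ the orthogonal projection onto $U$. By the KKT conditions, $\hat w=A\sum_{i\in\mathcal S}p_ix_i$ for a probability vector $p$, the *dual weights*. The data are *generic* if the support vectors are linearly independent and all $p_i>0$. Almost every separable dataset is generic (Soudry et al., 2018, Appendix B).

We measure progress by

$$\operatorname{gap}(w)=\mu-\min_i m(i)/\|w\|.$$

The mean margin $\bar m=\sum_{i\in\mathcal S}p_i\,m(i)=\langle w,\hat w\rangle/A$ is at most $\mu\|w\|$. Hence

$$\operatorname{gap}(w)\ge\big(\bar m-\min_i m(i)\big)/\|w\|.\tag{3}$$

Finally, set

$$\chi=\max\big\{0,\,-\min_{i,k}\langle x_i,x_k\rangle\big\},\qquad\theta=\frac1{1+\chi A}.$$

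If $\|x_i\|\le1$ for all $i$, then $\theta\ge\mu^2/2$, regardless of $n$ and $d$. Asymptotic notation in the theorems refers to $t\to\infty$ along a fixed trajectory.

## 3 WHAT DIH CURRICULUM LEARNING LEARNS

### 3.1 SPACED REPETITION FOR EVERY DISCOUNT BELOW ONE

**Theorem 1.** *For every separable dataset, $\eta>0$, $\gamma\in(0,1)$ and initial state, Algorithm 1 satisfies*

$$w_t=\hat w\log t+O(\sqrt{\log t}),\qquad N_t(i)=\frac{\log t}{\log\frac1{1-\gamma}}+O(\sqrt{\log t})\quad\text{for } i\notin\mathcal S.$$

*Both remainders are $O(1)$ if the data are generic or if $\gamma\le\theta$.*

The samples that DIHCL comes to treat as easy are thus the non-support vectors, and it reviews them at geometrically growing intervals. The analogy that Zhou et al. draw with the Leitner system is exact in this sense. At their value $\gamma=0.95$, an easy sample gets on average one review each time the length of training is multiplied by 20.

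### 3.2 AN OPTIMAL CURRICULUM BELOW THE THRESHOLD

**Theorem 2.** *Let the data be generic, and let $\gamma\in(0,1)$ satisfy $\gamma\le\theta$. For every $\eta>0$ and initial state, there are a vector $w^\perp\perp U$ and numbers $s_t=\log t+O(1)$ such that*

$$w_t=s_t\hat w+w^\perp+O(1/t),\qquad N_t(i)=p_i\,t+O(\log t)\quad\text{for } i\in\mathcal S.$$

*Consequently $\operatorname{gap}(w_t)=O(1/\log^2t)$. If $U$ contains $w_0$ and all the samples, then*

$$\operatorname{gap}(w_t)=O\Big(\frac1{t\log t}\Big).$$

In particular, the visit frequencies recover the dual weights of the SVM to accuracy $O(\log t/t)$.

**Theorem 3.** *Let the data be generic, and suppose that no $Px_i$ is a multiple of $\hat w$. Then every curriculum, with any $\eta>0$ and any $w_0$, has*

$$\limsup_{t\to\infty}\ t\log t\cdot\operatorname{gap}(w_t)>0.$$

Here is the intuition for the threshold. The top score defines a target margin, which we call the *level*. A sample whose margin exceeds the level by a small amount $u$ is set aside until the level has risen by about $\gamma u$. Meanwhile, other updates erode its lead over $\bar m$ at rate at most $1/\theta$ per unit increase of $\bar m$. So if $\gamma\le\theta$ and the level tracks $\bar m$, the sample is recalled in time. The proof must establish this tracking, since the level is itself computed from stale scores.

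### 3.3 HARD CASES ABOVE THE THRESHOLD

**Theorem 4.** *Fix $\eta>0$. In each case below there is a generic dataset consisting of three support vectors that span $\mathbb R^3$, and an initial state, with the stated behavior under every tie-breaking rule.*

*(a) Given $\gamma\in(0,1)$ and $K>6$: the dataset has $\gamma\le K\theta$, and $\limsup_t\ \log t\cdot\operatorname{gap}(w_t)>0$.*

*(b) Given $\gamma=1$: we have $\liminf_t\min_i m_t(i)=-\infty$.*

In these examples two similar samples take turns being forgotten. Relearning one makes the other look easy, so the other is set aside for too long.

The proofs of all four theorems are in the Appendix.

## 4 SCOPE OF THE RESULTS

The results concern linear models, loss-based DIH and batch size one. They are asymptotic, and their constants depend on the data, the parameters and the initial state. Theorem 4(a) shows that the sufficient condition $\gamma\le\theta$ cannot be relaxed to $\gamma\le K\theta$ for any $K>6$. It does not say that every dataset fails above its threshold, and we have not determined the best constant between 1 and 6.

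## A PROOFS

Positive constants $c,C$ may change between lines. We use that $\ell$ is convex, that $0<-\ell'=1-e^{-\ell}\le\min(1,\ell)$, and that $\ell(m)=e^{-m}(1+O(e^{-m}))$ as $m\to\infty$. Put $R_t=\sum_ir_t(i)$.

### A.1 RUNS

We cut the trajectory into consecutive *runs*. A run that starts by selecting $i$ with score $\lambda$ ends after the first step that leaves $r(i)\le\lambda$. Until then $i$ is the unique maximizer, so the run trains only $i$. Each run is finite, because training a single sample drives its loss to zero.

The *level* of the run is $s=\ell^{-1}(\lambda)$, and its *mass* $b$ is the sum of its $\beta_t$. The *due level* of a sample is $\rho(i)=\ell^{-1}(r(i))$, and its *slack* is $u(i)=m(i)-s$. Write $\bar u=\bar m-s$.

Subscripts $j,k$ refer to runs, with state variables evaluated at the start of the run. Subscripts $t,\tau$ refer to steps, and $s_t,\lambda_t$ belong to the current run. Thus $s_j=\min_i\rho_j(i)$ and $\delta_j:=s_{j+1}-s_j\ge0$.

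**Lemma 1.** *Let $\gamma\in(0,1]$. Consider a run that takes the margin of its sample from $m$ to $m'$ and ends with score $r'=\ell(\rho')$.*

*(a) If $m\ge s$, the run is a single step, $b\le\eta\lambda$, and $b(m-s)\le\frac\eta\gamma(\lambda-r')$.*

*(b) $0\le\rho'-s\le\gamma(m'-s)$.*

*(c) There are $C,\lambda^*>0$, independent of the initial state, such that $\lambda\le\lambda^*$ implies*

$$m'\le\max(m,s)+C\lambda,\qquad b(m'-s)\le\tfrac\eta\gamma(\lambda-r')+C\lambda b.$$

*Proof.* (a) The loss is at most $\lambda$, so the run ends at once and $b\le\eta\ell(m)\le\eta\lambda$. By convexity, $b(m-s)\le\eta(\ell(s)-\ell(m))=\frac\eta\gamma(\lambda-r')$.

(b) Before the last step, the score is at least $\lambda$ and the loss is at least $\ell(m')$. Hence

$$\lambda\ge r'\ge(1-\gamma)\ell(s)+\gamma\ell(m')\ge\ell\big(s+\gamma(m'-s)\big).$$

(c) The second inequality follows from the first and (a). For $m\ge s$, the first also follows from (a). So let $m<s$, and let $a^{(0)}>a^{(1)}>\cdots$ be the losses under repeated training of this sample $x$.

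Put $G=e^{\eta\|x\|^2}-1$. A step from loss $a$ raises the margin by some $\Delta\le\eta\|x\|^2\min(1,a)$. It therefore lowers $a$ by at most $G$, and raises $1/a$ by at most $(e^\Delta-1)/a\le G$.

Let $h\ge1$ be the first index with $a^{(h)}\le\lambda$. For $1\le l\le h$, these two bounds give

$$a^{(h-l)}-\lambda\le\begin{cases}2G\lambda^2l&\text{if }2G\lambda l\le1,\\ Gl\le4G^3\lambda^2l^3&\text{otherwise.}\end{cases}$$

So the score before step $h$ is

$$\lambda+\sum_{l=1}^h\gamma(1-\gamma)^{l-1}\big(a^{(h-l)}-\lambda\big)\le\lambda+C\lambda^2.$$

Also $\lambda/(1+G\lambda)\le a^{(h)}\le\lambda$, which gives $a^{(h+1)}\le\lambda-c\lambda^2$ for small $\lambda$. Each step of the run after step $h$ then lowers the score by at least $\gamma c\lambda^2$, so there are $O(1)$ such steps. Step $h-1$ starts with margin below $s$, and it and each later step raise the margin by $O(\lambda)$. $\square$

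**Lemma 2.** *For $\gamma\in(0,1]$, we have $B_t:=\sum_{\tau<t}\beta_\tau\le C(1+\max(s_t,0))$ and $s_t\to\infty$.*

*Proof.* The selected score is at least $\lambda_t$, so convexity gives

$$\beta_t\big(m_t(i_t)-s_t\big)\le\eta(\lambda_t-a_t)\le\tfrac\eta\gamma(R_t-R_{t+1}).$$

Expanding $\|w_{t+1}\|^2$ and summing yields $\|w_t\|^2\le C+C(1+\max(s_t,0))B_t$. On the other hand, $\|w_t\|\ge\mu\langle w_t,\hat w\rangle\ge\mu B_t-C$. This proves the bound on $B_t$.

If $s_t$ were bounded, then $\beta_t\to0$ and so $a_t\to0$, while $\lambda_t$ stays bounded away from zero. Then $R_t-R_{t+1}\ge c$ for all large $t$, contradicting $R_t>0$. $\square$

### A.2 THE LEVEL CANNOT OUTRUN THE MARGINS

From here through Section A.4, let $\gamma<1$. Every run ends with $r'\ge(1-\gamma)\lambda$. So there is a constant $H$ such that $\rho_t(i)\le s_t+H$ and $\delta_j\le H$ throughout.

Although a margin can decrease, the combination

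$$q(i)=\theta\,m(i)+(1-\theta)\,\bar m$$

never does. Indeed, a step of mass $\beta$ changes it by at least $\beta\big(-\theta\chi+(1-\theta)/A\big)=0$. Define the *debt*

$$D_j=\max\Big\{0,\ \max_{i\in\mathcal S}\big(\rho_j(i)-q_j(i)\big)\Big\}.$$

Using $\rho_j(i)\ge s_j$, and then averaging with weights $p$, we obtain

$$\theta u_j(i)+(1-\theta)\bar u_j+D_j\ge0\quad(i\in\mathcal S),\qquad\bar u_j+D_j\ge0.\tag{4}$$

**Lemma 3.** *The debt is bounded. If $\gamma\le\theta$, it is non-increasing, and $D_k\le(1-\theta)D_j$ whenever $s_k>\max_{i\in\mathcal S}\rho_j(i)$. In that case $D_j=O(e^{-\kappa s_j})$ for some $\kappa\in(0,1]$.*

*Proof.* The difference $\rho(i)-q(i)$ cannot increase during runs of other samples. Suppose run $j$ trains $i\in\mathcal S$. Since $\bar m$ increases, Eq. (4) gives

$$\rho_{j+1}(i)-q_{j+1}(i)\le\big[\rho'-s_j-\theta(m'-s_j)\big]+(1-\theta)D_j.$$

The bracket is at most $H$, after enlarging $H$ if necessary. So $D_j\le\max(D_0,H/\theta)$ for all $j$.

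If $\gamma\le\theta$, the bracket is at most zero by Lemma 1(b), so the debt is non-increasing. If $s_k>\max_{i\in\mathcal S}\rho_j(i)$, every support vector has been trained in one of the runs $j,\dots,k-1$, which gives the contraction. The first such $k$ has $s_k\le s_j+2H$, which gives the exponential bound. $\square$

### A.3 PROOF OF THEOREM 1

**The residual.** Let $z=w-s\hat w$, and take $j$ large enough that $s_j\ge0$ and $\lambda_j\le\lambda^*$. Run $j$ adds $b_jx_{i_j}$ to $z$. This changes $\frac12\|z\|^2$ by

$$b_j\Big(\tfrac{m+m'}2-s_j\langle\hat w,x_{i_j}\rangle\Big)\le b_j(m'-s_j).$$

Raising the level then subtracts $\delta_j\hat w$, which changes $\frac12\|z\|^2$ by at most $-\delta_j\langle z_{j+1},\hat w\rangle=-A\delta_j\bar u_{j+1}$. By Lemma 1(c) and Eq. (4),

$$\tfrac12\|z_{j+1}\|^2\le\tfrac12\|z_j\|^2+\tfrac\eta\gamma(R_j-R_{j+1})+C\lambda_jb_j+A\delta_jD_{j+1}.\tag{5}$$

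The terms $R_j-R_{j+1}$ are nonnegative and summable. So are the terms $\lambda_jb_j$, because by Lemma 2 the runs with level in $[l,l+1)$ have total mass $O(l)$.

Lemma 3 now gives $\|z_j\|=O(\sqrt{s_j})$, and $\|z_j\|=O(1)$ if $\gamma\le\theta$. Within a run, $w$ moves along a segment, so the same bounds hold at every step.

**Non-support vectors.** For $i\notin\mathcal S$ and large $j$, the residual bound gives $u_j(i)\ge cs_j$. Its runs are then single steps, and each multiplies its score by $(1-\gamma)(1+O(e^{-cs_j}))$. Its successive scores therefore decay geometrically, which makes these error terms summable. Since $\log(1/r_t(i))=s_t+O(1)$,

$$N_t(i)=\frac{s_t}{\log\frac1{1-\gamma}}+O(1).\tag{6}$$

By the same geometric decay and Lemma 1(a), the non-support runs from run $j$ onward have total mass $O(\lambda_j)$.

**Generic data.** Add those future updates in advance:

$$\tilde z_j=z_j+\sum_{k\ge j,\ i_k\notin\mathcal S}b_kx_{i_k},\qquad v_j=P\tilde z_j.$$

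All increments of $\tilde z_j$ lie in $U$. So $w^\perp=\tilde z_j-v_j$ is constant, and

$$z_j=v_j+w^\perp+O(\lambda_j),\qquad\langle v_j,x_i\rangle=u_j(i)+O(\lambda_j)\quad(i\in\mathcal S).\tag{7}$$

The nonnegative numbers in the first part of Eq. (4) have $p$-average $\bar u_j+D_j$, and every $p_i$ is positive. Both $|\bar u_j|$ and $D_j$ are at most $\bar u_j+2D_j$. Hence $|u_j(i)|\le C(\bar u_j+2D_j)$ for $i\in\mathcal S$. Since $v_j\in U$, Eq. (7) gives

$$\langle v_j,\hat w\rangle\ge c\|v_j\|-C(D_j+\lambda_j).$$

Repeat the derivation of Eq. (5) for $v$, which non-support updates do not move. With $R^{\mathcal S}=\sum_{i\in\mathcal S}r(i)$, we get

$$\tfrac12\|v_{j+1}\|^2\le\tfrac12\|v_j\|^2+\tfrac\eta\gamma(R^{\mathcal S}_j-R^{\mathcal S}_{j+1})+C\lambda_jb_j-\delta_j\big(c\|v_{j+1}\|-C(D_{j+1}+\lambda_{j+1})\big).\tag{8}$$

The last term contributes at most zero whenever $\|v_{j+1}\|$ exceeds a fixed constant. The two middle terms are nonnegative and summable. So $v_j$ is bounded, and hence so is $z_t$.

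**From levels to time.** Let $t$ be large, and let $Z\ge1$ bound $\|z_\tau\|$ for all $\tau\le t$. We show that $|s_t-\log t|\le CZ$. For $\tau\le t$ we have

$$|\bar m_\tau-s_\tau|\le CZ,\qquad m_\tau(i)\ge s_\tau-CZ,\qquad\beta_\tau/A\le\bar m_{\tau+1}-\bar m_\tau\le C\beta_\tau.$$

First, $\beta_\tau\le\min(\eta,e^{CZ-\bar m_\tau})$, so $e^{\bar m}$ grows by at most $e^{CZ}$ per step. This gives $s_t\le\log t+CZ$.

For the converse, sum the inequality

$$\log\frac{r_{\tau+1}(i_\tau)}{r_\tau(i_\tau)}\le\gamma\Big(\frac{a_\tau}{\lambda_\tau}-1\Big)$$

over $\tau<t$. The left side telescopes to $\sum_i\log(r_t(i)/r_0(i))\ge-Cs_t$. All margins tend to infinity, so $a_\tau\le C\beta_\tau$. Therefore

$$t\le Cs_t+\sum_{\tau<t}\frac{a_\tau}{\lambda_\tau}\le Cs_t+e^{CZ}\sum_{\tau<t}e^{\bar m_\tau}(\bar m_{\tau+1}-\bar m_\tau)\le e^{s_t+CZ}.$$

Take $Z=C\sqrt{s_t}$ in general, and $Z=C$ when the data are generic or $\gamma\le\theta$. The residual bounds and Eq. (6) then give the theorem. $\square$

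### A.4 PROOF OF THEOREM 2

We now know that $z_t$ is bounded and that $\lambda_t\asymp e^{-s_t}\asymp e^{-\bar m_t}\asymp1/t$. In particular, $\lambda_jb_j\le C(e^{-\bar m_j}-e^{-\bar m_{j+1}})$.

**A corrected potential.** For a large constant $C_0$, put

$$W_j=\tfrac12\|v_j\|^2+\tfrac\eta\gamma\sum_{i\in\mathcal S}\big(r_j(i)-\lambda_j\big)+C_0\big(e^{-\bar m_j}-e^{-s_j}\big).$$

Both $\lambda_j-\lambda_{j+1}$ and $e^{-s_j}-e^{-s_{j+1}}$ are $O(\lambda_{j+1}\delta_j)$. So Eq. (8) becomes

$$W_{j+1}\le W_j-\delta_j\big(c\|v_{j+1}\|-C(D_{j+1}+\lambda_{j+1})\big).\tag{9}$$

For $i\in\mathcal S$, the definition of the debt and Eq. (7) give

$$0\le\rho_j(i)-s_j\le C\big(\|v_j\|+D_j+\lambda_j\big).\tag{10}$$

Also $0\le\lambda_j-r_j(i)\le\lambda_j(\rho_j(i)-s_j)$ and $|e^{-\bar m_j}-e^{-s_j}|\le C\lambda_j|\bar u_j|$. Hence

$$\big|W_j-\tfrac12\|v_j\|^2\big|\le C\lambda_j\big(\|v_j\|+D_j+\lambda_j\big).\tag{11}$$

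**Lemma 4.** *Let $E_j=e^{-\kappa s_j}$ with $\kappa\in(0,1]$. If $D_j=O(E_j)$, then $\|v_j\|=O(E_j)$.*

*Proof.* By Eq. (11),

$$\tfrac14\|v_j\|^2-CE_j^2\le W_j\le\|v_j\|^2+CE_j^2.$$

Fix a large $M$, and call $j$ *bad* if $W_j>ME_j^2$. It suffices to show that only finitely many indices are bad.

If $j+1$ is bad, then $\|v_{j+1}\|^2\ge W_{j+1}/2$ and $E_{j+1}\le\sqrt{W_{j+1}/M}$. So Eq. (9) gives

$$W_j\ge W_{j+1}+c\,\delta_j\sqrt{W_{j+1}}.\tag{12}$$

Since $\delta_j\le H$ and $E_j\to0$, for large $j$ this implies

$$W_j>ME_{j+1}^2\Big(1+\frac{c\,\delta_j}{\sqrt M\,E_{j+1}}\Big)\ge ME_{j+1}^2e^{2\kappa\delta_j}=ME_j^2.$$

Thus $j$ is bad too. So if infinitely many indices are bad, all large ones are.

In that case Eq. (12) and $\sum_j\delta_j=\infty$ force $W_j\to0$. Eq. (12) then gives $W_j\ge e^{3\delta_j}W_{j+1}$ for large $j$. Hence $W_j=O(e^{-3s_j})$, which contradicts badness. $\square$

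**Improving the exponent.** Lemmas 3 and 4 give $v_j\to0$. By Eq. (10), $\max_{i\in\mathcal S}\rho_j(i)-s_j\to0$.

Also $\delta_j\to0$. To see this, fix $i\in\mathcal S$. We have $s_{j+1}\le\rho_{j+1}(i)$. By Lemma 1, $\rho_{j+1}(i)$ either equals $\rho_j(i)$ or is at most $s_j+|u_j(i)|+C\lambda_j$.

So in Lemma 3, the rise in level needed to contract the debt by the factor $1-\theta$ tends to zero. Therefore $D_j=O(e^{-s_j})$, and Lemma 4 with $\kappa=1$ gives $\|v_j\|=O(\lambda_j)$. By Lemma 1, every run then has mass $O(\lambda_j)$. Eq. (7) now yields, at every step,

$$w_t=s_t\hat w+w^\perp+O(1/t).\tag{13}$$

**The gap.** For large $t$, Eq. (13) gives

$$\min_i m_t(i)=s_t+O(1/t),\qquad\|w_t\|=\sqrt{As_t^2+\|w^\perp\|^2}+O(1/t).$$

Hence

$$\operatorname{gap}(w_t)=O\Big(\frac{\|w^\perp\|^2}{\log^2t}+\frac1{t\log t}\Big).$$

If $U$ contains $w_0$ and all the samples, then $w^\perp=0$.

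**The visit counts.** Fix $i\in\mathcal S$ and put

$$d_t=\sum_{\tau<t,\ i_\tau\in\mathcal S}\beta_\tau\big(\mathbb 1[i_\tau=i]-p_i\big).$$

The non-support updates after step $t$ have total mass $O(1/t)$. So Eq. (13) and linear independence show that each support vector $i'$ has received mass $Ap_{i'}s_t+\text{const}+O(1/t)$. Thus $d_t=d_\infty+O(1/t)$ for some constant $d_\infty$.

On steps that train a support vector, $1/\beta_\tau=h_\tau+O(1)$. Here $h_\tau=e^{s_\tau}/\eta$ is non-decreasing and of order $\tau$. Summation by parts gives

$$N_t(i)-p_i\sum_{i'\in\mathcal S}N_t(i')=\sum_{\tau<t}(d_{\tau+1}-d_\tau)\big(h_\tau+O(1)\big)=O\Big(\log t+\sum_{1\le\tau<t}\frac{h_\tau-h_{\tau-1}}{h_\tau}\Big)=O(\log t).$$

Finally, $\sum_{i'\in\mathcal S}N_t(i')=t-O(\log t)$ by Theorem 1. $\square$

### A.5 PROOF OF THEOREM 3

Suppose that $\operatorname{gap}(w_t)=o(1/(t\log t))$. For large $t$, all margins are at least $\mu\|w_t\|/2$, so $\beta_t\le\eta e^{-\mu\|w_t\|/2}$. Then $e^{\mu\|w_t\|/2}$ grows by $O(1)$ per step, and $\|w_t\|=O(\log t)$.

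By Eq. (3) and the positivity of $p$, we get $m_t(i)-\bar m_t=o(1/t)$ for all $i\in\mathcal S$. Let $Qw=Pw-\bar m\,\hat w$, the orthogonal projection of $w$ onto $U\cap\hat w^\perp$. Since $\langle Qw,x_i\rangle=m(i)-\bar m$ on $\mathcal S$, we have $Qw_t=o(1/t)$. Hence $\beta_tQx_{i_t}=o(1/t)$.

By assumption no $Qx_i$ vanishes, so $\beta_t=o(1/t)$. This gives $\|w_t\|=o(\log t)$. But then Eq. (2) gives $\beta_t\ge t^{-o(1)}$, a contradiction. $\square$

### A.6 PROOF OF THEOREM 4

**The data.** In case (a), choose $\Lambda\in(6/\gamma,K/\gamma)$. In case (b), let $\Lambda=10$. Take unit vectors $f,y_1,y_2$ with $f\perp y_1,y_2$ and $\langle y_1,y_2\rangle=\frac12$. For small $\epsilon>0$, set

$$x_0=\epsilon f,\qquad x_i=y_i-(\Lambda-1)x_0\quad(i=1,2).$$

The vector $f/\epsilon+\frac{2\Lambda}3(y_1+y_2)$ has margin 1 on all three samples and is a strictly positive combination of them. So it equals $\hat w$, and the data are generic.

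Here $\chi=(\Lambda-1)\epsilon^2$ and $A=\epsilon^{-2}+4\Lambda^2/3$. Thus $1/\theta\to\Lambda$ as $\epsilon\to0$, and in case (a) we have $\gamma\le K\theta$ for small $\epsilon$.

For $i=1,2$ define

$$\tilde u(i)=u(i)+(\Lambda-1)u(0)=\langle w,y_i\rangle-\Lambda s.$$

The product $\langle w,y_i\rangle$ never decreases, and runs of sample 0 do not change it.

**The return map.** Put

$$\psi(u)=-\log(1-\gamma+\gamma e^{-u}),\qquad F(u)=\frac{\Lambda\psi(u)}4-\frac u2.$$

A run that starts with slack $u\ge0$ sets $\rho'=s+\psi(u)+O(\lambda)$. We measure slack in units of a scale $\sigma$.

- In case (a), let $\sigma=1$ and $\Phi=F$. The function $F$ is strictly concave, with $F(0)=0$, $F'(0)=\gamma\Lambda/4-\frac12>1$, $F'>-\frac12$ and $F(u)\to-\infty$. So it has a fixed point $\omega^*>0$ with $|F'(\omega^*)|<1$.
- In case (b), let $\sigma=s$, the current level. Here $\psi(u)=u$ and $F(u)=2u$. Let $\Phi(\omega)=2\omega/(1+\omega)$ and $\omega^*=1$.

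Choose a compact interval $I\subset(0,\infty)$ around $\omega^*$ that $\Phi$ maps into its interior. In case (b), take $I=[\frac34,\frac54]$.

**Parameters and initial state.** We choose $\xi>0$ small, then $\epsilon$ small, then the initial level $s_0\ge1$ large. For the rest of the proof, constants in $O(\cdot)$ depend only on $\gamma$ and $\Lambda$. Start with all scores equal to $\ell(s_0)$, and with the unique $w_0$ for which $u(0)=u(1)=0$ and $u(2)=\omega^*\sigma$.

Call a run *idle* if it starts with slack at least $\xi$. By Lemma 1(a), all idle runs together have mass at most $3\eta\,\ell(s_0)/(\gamma\xi)$. For large $s_0$, this mass is at most $\xi/2$. Idle runs then change any margin, and either $\langle w,y_i\rangle$, by at most $\xi$ in total. By Lemma 1(b) and (c), every other run ends with slack in $[0,2\xi]$.

**Step 1: at all times, $-4\xi\sigma\le u(0)\le3\xi$.**

The slack $u(0)$ increases only during runs of sample 0, which gives the upper bound. By Lemma 1(b), the level therefore rises by at most $3\xi$ between consecutive runs of sample 0.

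For the lower bound, consider the stretch from the end of one such run, or from time zero, to the start of the next. Assume inductively that the bound has held so far.

Let $i\in\{1,2\}$. Its slack was nonnegative at the end of its last run, or at time zero. Since then the level has risen by $O(\sigma)$. In case (a) this follows from $r'\ge(1-\gamma)\lambda$, and in case (b) it is immediate. Because $\langle w,y_i\rangle$ never decreases, $u(i)\ge-O(\sigma)$ at the start of the stretch.

During the stretch, $m(1)$ and $m(2)$ only increase. A unit of mass given to $i$ raises $m(i)$ by at least 1, and its non-idle runs end with slack at most $2\xi$. So the stretch has total mass $O(\sigma)$. It follows that

$$u(0)\ge-3\xi-O(\epsilon^2\sigma)\ge-4\xi\sigma$$

throughout the stretch, and the next run of sample 0 only increases $u(0)$. This completes the induction. In particular, $\tilde u(i)=u(i)+O(\xi\sigma)$ at all times.

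**Step 2: samples 1 and 2 are forgotten in turn.**

Say that a *phase* starts, at time zero or at the end of a run at level $s$, if the following hold after possibly swapping the names 1 and 2:

$$0\le u(1)\le2\xi,\qquad\rho(1)\le s+2\xi,\qquad u(2)=\omega\sigma\ \text{ with }\omega\in I,\qquad\rho(2)\le s+7\Lambda\xi\sigma.$$

The initial state starts a phase. We show that every phase leads to another.

Consider the time during which sample 2 has had only idle runs in this phase. At the start, and after each non-idle run of sample 1, we have $\tilde u(1)\le2\xi+3(\Lambda-1)\xi$. Idle runs add at most $\xi$. So $u(1)\le7\Lambda\xi\sigma$ by Step 1.

By Lemma 1(b), $\rho(1)$ therefore exceeds the level of the last run of sample 1, or of the start of the phase, by at most $7\Lambda\xi\sigma$. The current level is at most $\rho(1)$ between runs, and $\langle w,y_1\rangle$ never decreases. Hence also $u(1)\ge-O(\xi\sigma)$.

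At level $s'$ we have

$$\langle w,\,y_2-y_1/2\rangle=\tilde u(2)-\tilde u(1)/2+\Lambda s'/2,$$

and runs of samples 0 and 1 leave this quantity unchanged. From now on let $\sigma$ denote the scale at the start of the phase. As long as $s'-s=O(\sigma)$, we conclude that

$$u(2)=\omega\sigma-\Lambda(s'-s)/2+O(\xi\sigma).\tag{14}$$

The first run of sample 2 occurs at level $s+O(\xi\sigma)$, so by Eq. (14) it is idle. It sets the due level of sample 2 to

$$s'=s+\psi(\omega\sigma)+O(\xi\sigma).$$

By Lemma 2, the second run of sample 2 does occur, at this level. By Eq. (14), it starts with slack

$$-2F(\omega\sigma)+O(\xi\sigma)<0,\tag{15}$$

so it ends with slack in $[0,2\xi]$. It therefore raises $\tilde u(2)$ by $2F(\omega\sigma)+O(\xi\sigma)$, and it raises $\tilde u(1)$ by exactly half as much.

Afterwards $u(1)=F(\omega\sigma)+O(\xi\sigma)$. In units of the new scale this is $\Phi(\omega)+O(\xi)$, which lies in $I$ for small $\xi$. The required bound on $\rho(1)$ was shown above, and the one on $\rho(2)$ follows from Lemma 1(b). So a new phase starts with the roles swapped, and there are infinitely many phases.

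**Conclusion.** In case (a), every phase starts with $|m(1)-m(2)|\ge\min I-2\xi>0$. So $\bar m-\min_i m(i)$ is bounded below by a positive constant at those times. Theorem 1 gives $\|w_t\|=O(\log t)$, and Eq. (3) proves the claim.

In case (b), Eq. (15) shows that the margin of sample 2 at the start of its second run is

$$(1+\omega)s-4\omega s+O(\xi s)\le-s.$$

This happens in every phase, and $s\to\infty$. $\square$
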